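# A Short Proof of the Generalization Bound for Regularized Ranking With Multiscale Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhou, Chen, Lan, and Pan bounded the excess risk of regularized ranking with a convex loss in a sum of Gaussian reproducing kernel Hilbert spaces. Their proof rests on estimates of the covering numbers of these spaces. In this paper, we give a short proof that needs no capacity estimate. Convexity lets the size of the loss control its slope, and one exchange inequality then replaces the loss by a random linear function. Apart from the inequalities of Jensen and Markov, the only probabilistic tool is Hoeffding's lemma for a single bounded variable. The resulting bound holds for all Mercer kernels. It implies the original theorem with its stated numerical factors, and the constant that depended on the dimension becomes absolute.**

***Index Terms*— Convex loss, generalization bound, multiscale kernel, ranking, reproducing kernel Hilbert space (RKHS).**

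## I. Introduction

A RANKING algorithm learns a score function whose values order the inputs in the same way as their labels. Kernel methods do this by minimizing a pairwise empirical risk plus a squared norm in an RKHS. To fit targets that vary on several scales, Zhou *et al.* [1] carried out the minimization in a sum of such spaces. Their main result [1, Th. 2] bounds the excess risk for Gaussian kernels and general convex losses. It yields a learning rate [1, Th. 3] for their least square algorithm, MLSRRank.

The proof in [1] covers a ball of the sum space by a finite net, applies McDiarmid's inequality at each point of the net, and solves for the mesh size. It imports three results: an entropy bound for Gaussian RKHSs [2], a product rule for covering numbers of sum spaces [3], and an estimate for the root of the resulting equation [4]. The entropy bound carries most of the difficulty.

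Two other techniques are common in the analysis of ranking. The Rademacher method [5] combines symmetrization, a contraction inequality [6], [7], and McDiarmid's inequality. The stability method [8] was sharpened in [9], and a remaining logarithmic factor in general stability bounds was removed in [10]. Capacity-free bounds for regularized pairwise learning are also given in [11], and fast rates under variance conditions in [12] and [13]. However, the usual Rademacher and stability estimates grow at least linearly in the Lipschitz constant $L$ of the loss. They do not directly give [1, Th. 2], where $L$ appears only to an arbitrarily small power.

We observe that $L$ can be dispensed with. The loss of a pair depends only on the projection of the score function onto a plane. In that plane it is convex and bounded on a disk, and the estimator stays away from the boundary of the disk. This leads to three contributions.

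1) We bound the sample error by the size of the loss alone, for arbitrary Mercer kernels. The whole proof is in Appendices A–C. It uses no net, entropy bound, or union bound, and it calls on no symmetrization, contraction, or bounded-difference theorem.
2) We deduce [1, Th. 2] for every sample size, regularization parameter, and confidence level, with $C_d=41^2$ in all dimensions.
3) We deduce [1, Th. 3] with two of the four terms in its exponent removed.

Section II describes the algorithm. Section III states the results and relates the argument to earlier work, and Section IV concludes. The proofs are in the appendices.

## II. Multiscale Regularized Ranking Algorithm

Let $\mathcal X\subset\mathbb R^d$ be compact, let $M>0$, and let $\rho$ be a probability distribution on $\mathcal Z=\mathcal X\times[0,M]$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of $m\ge2$ independent draws $z_i$ from $\rho$. We write $w=(z,z')=((x,y),(x',y'))$ for a pair of examples. A random pair has the law $\rho\otimes\rho$.

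### A. Sum Space

Given Mercer kernels $K_1,\dots,K_l$ and weights $\upsilon_t\ge1$, let $\mathcal H=\mathcal H_{K_1}+\dots+\mathcal H_{K_l}$ with the norm

$$\|f\|^2=\min\Big\{\sum_{t=1}^l\upsilon_t\|f_t\|_{K_t}^2:\ f=\sum_{t=1}^lf_t,\ f_t\in\mathcal H_{K_t}\Big\}.$$

With this norm, $\mathcal H$ is the RKHS of $K=\sum_tK_t/\upsilon_t$ [14, Part I, Sec. 6]. Thus it is a Hilbert space in which $f(x)=\langle f,K(x,\cdot)\rangle$. It is separable, because $K$ is continuous and $\mathcal X$ is compact. Put $B_r=\{f\in\mathcal H:\|f\|\le r\}$.

### B. Regularized Ranking With a Convex Loss

*Definition 1:* A *convex ranking loss* is a measurable function $\ell(f,w)=\phi(f(x),f(x'),w)\ge0$ such that $\phi(\cdot,\cdot,w)$ is convex and $\ell(0,w)\le M^2$ for all $w$. It is *$L$-admissible* on a class if, for all $f,g$ in the class and all $w$,

$$|\ell(f,w)-\ell(g,w)|\le L\big(|f(x)-g(x)|+|f(x')-g(x')|\big).$$

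This is the setting of [1, Sec. III], which treats convex admissible losses. Admissibility forces the loss to depend on $f$ only through $f(x)$ and $f(x')$. The conventions $\ell\ge0$ and $\ell(0,w)\le M^2$ are implicit in [1], where they underlie the bound $M/\sqrt\gamma$ on the norm of the estimator [1, App. D].

The expected and empirical risks are

$$\mathcal E(f)=E\,\ell(f,w),\qquad\mathcal E_{\mathbf z}(f)=\frac2{m(m-1)}\sum_{i<j}\ell(f,(z_i,z_j)).$$

For $\gamma>0$, the estimator and its population version are

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H}\{\mathcal E_{\mathbf z}(f)+\gamma\|f\|^2\},\qquad f_\gamma=\arg\min_{f\in\mathcal H}\{\mathcal E(f)+\gamma\|f\|^2\}.$$

Both exist and are unique, since the objectives are lower semicontinuous and strongly convex. MLSRRank with parameter $\lambda$ is the case $\ell(f,w)=(y-y'-f(x)+f(x'))^2$ and $\gamma=m\lambda/(m-1)$.

## III. Generalization Error Analysis

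Let $f^*$ minimize $\mathcal E$ over all measurable functions. As in [1], set

$$D(\gamma)=\mathcal E(f_\gamma)-\mathcal E(f^*)+\gamma\|f_\gamma\|^2,\qquad R=\frac M{\sqrt\gamma},\qquad M_2=\sup_{f\in B_R,\,w}\ell(f,w).$$

We assume $M_2<\infty$, which holds for admissible losses. Also set $M_0=\sup_w\ell(f_\gamma,w)$. Since $\gamma\|f_\gamma\|^2\le\mathcal E(0)\le M^2$, we have $f_\gamma\in B_R$ and $M_0\le M_2$.

Define the centered excess loss of a pair and its sample average by

$$Y_w(f)=\mathcal E(f)-\mathcal E(f_\gamma)+\ell(f_\gamma,w)-\ell(f,w),\qquad U(f)=\frac2{m(m-1)}\sum_{i<j}Y_{(z_i,z_j)}(f).$$

The inequality $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_\gamma)+\gamma\|f_\gamma\|^2$ is equivalent to the usual error decomposition

$$\mathcal E(f_{\mathbf z})-\mathcal E(f^*)\le D(\gamma)+U(f_{\mathbf z}).\tag{1}$$

To bound $U(f_{\mathbf z})$, we first draw two consequences from convexity. Let $B=B_{3R/4}$, and let $P_w$ be the orthogonal projection onto the span of $K(x,\cdot)$ and $K(x',\cdot)$. The following proposition is proved in Appendix A.

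*Proposition 1:* For every sample, $f_{\mathbf z}\in B$. Moreover, for all $f,g\in B$ and all $w$,

$$\ell(g,w)-\ell(f,w)\le\frac{4M_2}R\|P_w(g-f)\|.\tag{2}$$

We restate (2) in terms of a random vector $\xi\in\mathcal H$. Draw a pair $w$, and apply the Gram–Schmidt process to $K(x,\cdot),K(x',\cdot)$ to get $e_1,e_2$. A vector that vanishes in the process is left equal to zero. Then choose $\xi$ uniformly from the four vectors

$$\pm\frac{16M_2}Re_1,\qquad\pm\frac{16M_2}Re_2.$$

The vectors $\xi$ and $-\xi$ have the same law, and $\|\xi\|\le16M_2/R$. Because $\|P_wh\|\le|\langle e_1,h\rangle|+|\langle e_2,h\rangle|$, inequality (2) gives

$$\ell(g,w)-\ell(f,w)\le\tfrac12E\big[\,|\langle\xi,g-f\rangle|\ \big|\ w\big],\qquad f,g\in B.\tag{3}$$

The next proposition, proved in Appendix B, allows one pair to be exchanged for one copy of $\xi$.

*Proposition 2:* For every finite nonempty $F\subset B$ and every $A:F\to\mathbb R$,

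$$E\max_{f\in F}\{A(f)+Y_w(f)\}\le E\max_{f\in F}\{A(f)+\langle\xi,f\rangle\}.$$

In Appendix C we exchange $\lfloor m/2\rfloor$ disjoint pairs in turn and obtain the basic estimate.

*Theorem 1:* For any Mercer kernels, any convex ranking loss, and any $0<\delta<1$, with probability at least $1-\delta$,

$$\mathcal E(f_{\mathbf z})-\mathcal E(f^*)\le D(\gamma)+\frac{24M_2}{\sqrt m}+(M_0+M_2)\sqrt{\frac{2\ln(1/\delta)}m}.$$

The main theorem of [1] follows by comparing terms, as shown in Appendix D.

*Theorem 2 ([1, Th. 2], with an absolute constant):* Let $K_1,\dots,K_l$ be Gaussian kernels with widths $\mu_1<\dots<\mu_l$, so that $\kappa:=\sup_{t,x,x'}K_t(x,x')=1$. Let the convex ranking loss $\ell$ be $L$-admissible on $B_R$, and put

$$M_1=\sup\big\{\ell(f,w):\ w\in\mathcal Z^2,\ \|f\|_\infty\le\kappa\sqrt{lD(\gamma)/\gamma}\big\}.$$

For any $s>0$ and $0<\delta<1$, with probability at least $1-\delta$,

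$$\mathcal E(f_{\mathbf z})-\mathcal E(f^*)\le M_1\sqrt{\frac{2\ln(1/\delta)}m}+\max\{T_1,T_2\}+D(\gamma),$$

where $C_d=41^2$ and

$$T_1=2M_2\sqrt{\frac{C_dl\mu_1^{-2(d+1)}+\ln(1/\delta)}m},\qquad T_2=\Big(4l\kappa L\frac M{\sqrt\gamma}\Big)^{\frac s{2+s}}\Big(\frac{4C_dlM_2^2}m\Big)^{\frac1{2+s}}.$$

*Remark 1:* Three details of the statement in [1] admit more than one reading, and the proof covers each of them.

1) The terms $T_1$ and $T_2$ are printed with a plus sign inside the maximum. We prove the stronger form $\max\{T_1,T_2\}$.
2) The kernels are printed as $\exp\{-\|x-x'\|/\mu_t^2\}$, with the distance unsquared. We use only $K_t(x,x)=1$, so the result holds with or without the square.
3) In [1, Prop. 3], $L$ is given the value $2M+4\kappa R$, which comes from the least square loss. With this value, that loss is $\sqrt l\,L$-admissible on $B_R$, and Appendix D needs no more.

The learning rate of MLSRRank is derived from Theorem 1 in Appendix E.

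*Theorem 3:* Consider MLSRRank with Gaussian kernels and $\lambda=m^{-\epsilon}$, where $\epsilon>0$. Suppose that $D(\frac{m-1}m\lambda)\le c_\beta\lambda^\beta$ for some $0<\beta<1$. For any $0<\delta<1$, with probability at least $1-\delta$,

$$\mathcal E(f_{\mathbf z})-\mathcal E(f^*)\le Cm^{-\min\{\beta\epsilon,\ \frac12-\epsilon\}},\qquad C=4c_\beta+9lM^2\big(24+2\sqrt{2\ln(1/\delta)}\big).$$

*Remark 2:* The exponent in [1, Th. 3] is the minimum of these two terms and two others, so Theorem 3 implies that result. The choice $\epsilon=1/(2+2\beta)$ gives the exponent $\beta/(2+2\beta)$. It tends to $1/4$ as $\beta\to1$, compared with $1/6$ in [1, Remark 2]. We do not claim that this rate is optimal.

*Remark 3:* The argument borrows several ideas.

- That a bounded convex function is Lipschitz on a smaller ball is classical [15].
- The last inequality in Appendix B is the two-point step in the contraction proofs of Meir and Zhang [6] and Maurer [7]. Maurer and Pontil [16] also perform symmetrization and replacement in a single induction.
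- The process $V_k$ in Appendix C is modeled on the random playout potentials of Rakhlin, Shamir, and Sridharan [17]. Its exponential moment is bounded in the manner of Hoeffding [18] and Azuma [19].
- Averaging over disjoint pairs is due to Hoeffding [18]. It was applied to ranking by Clémençon, Lugosi, and Vayatis [5], whose analysis is the closest to ours.

What we add is the use of Proposition 1 to remove both $L$ and the kernel capacity from the bound, and the short route from there to Theorem 1. One could instead combine Proposition 1 with symmetrization, the vector contraction theorem [7], and McDiarmid's inequality. Here, Proposition 2 and one supermartingale do the work of all three.

## IV. Conclusion

The generalization bound for multiscale ranking does not depend on the capacity of Gaussian spaces. It follows from the convexity of the loss and from the fact that each pair involves only two values of the score function. Two limits of the method suggest further work.

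1) *Nonconvex Losses:* Convexity is part of the setting of [1], and our proof relies on it. Outside that setting, covering arguments remain available, but Proposition 1 does not.
2) *Fast Rates:* Hoeffding's lemma ignores the variance of the loss. It would be useful to know whether a localized exchange inequality gives equally short proofs of the rates in [12] and [13].

## Appendix A
## Proof of Proposition 1

*Proof:* Let $0<t<1$. Comparing $f_{\mathbf z}$ with $tf_{\mathbf z}$ and using convexity, we get

$$\mathcal E_{\mathbf z}(f_{\mathbf z})+\gamma\|f_{\mathbf z}\|^2\le t\,\mathcal E_{\mathbf z}(f_{\mathbf z})+(1-t)M^2+\gamma t^2\|f_{\mathbf z}\|^2.$$

Since $\mathcal E_{\mathbf z}\ge0$, this gives $(1+t)\|f_{\mathbf z}\|^2\le R^2$. Taking $t=7/9$ shows that $f_{\mathbf z}\in B$.

The projection $P_w$ preserves the values at $x$ and $x'$ and maps $B$ into itself. In (2) we may therefore assume that $f$ and $g$ are distinct and lie in the range of $P_w$. Extend the segment from $f$ to $g$ by the length $R/4$, to a point $p\in B_R$. The slopes of a convex function increase along a line, so

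$$\frac{\ell(g,w)-\ell(f,w)}{\|g-f\|}\le\frac{\ell(p,w)-\ell(g,w)}{R/4}\le\frac{4M_2}R.\qquad\blacksquare$$

## Appendix B
## Proof of Proposition 2

*Proof:* Let $\hat f=\hat f(w)$ be the first maximizer of $A+Y_w$ in a fixed listing of $F$. Let $\hat g$ have the same law as $\hat f$ and be independent of $(w,\xi)$. Then

$$EA(\hat f)=EA(\hat g),\qquad E\,\mathcal E(\hat f)=E\,\mathcal E(\hat g)=E\,\ell(\hat g,w).$$

Also, the term $\ell(f_\gamma,w)-\mathcal E(f_\gamma)$ in $Y_w$ has mean zero. Hence

$$\begin{aligned}
E\max_F\{A+Y_w\}&=E\big[\tfrac12A(\hat f)+\tfrac12A(\hat g)+\ell(\hat g,w)-\ell(\hat f,w)\big]\\
&\le\tfrac12E\big[A(\hat f)+A(\hat g)+|\langle\xi,\hat g-\hat f\rangle|\big]\\
&\le\tfrac12E\Big[\max_F\{A+\langle\xi,\cdot\rangle\}+\max_F\{A-\langle\xi,\cdot\rangle\}\Big].
\end{aligned}$$

The first inequality is (3), applied conditionally on $(w,\hat g)$. The second holds pointwise, for either sign of $\langle\xi,\hat g-\hat f\rangle$. The two maxima have the same expectation because $\xi$ is symmetric. ∎

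## Appendix C
## Proof of Theorem 1

We use Hoeffding's lemma [18]: if $V$ takes values in an interval of length $b$, then

$$Ee^{\theta V}\le\exp\{\theta EV+\theta^2b^2/8\},\qquad\theta>0.\tag{4}$$

Indeed, the second derivative of $\ln Ee^{\theta V}$ is the variance of $V$ under a reweighted law, so it is at most $b^2/4$.

*Proof:* Put $n=\lfloor m/2\rfloor$ and $b=M_0+M_2$. If $b=0$, then $U=0$ on $B$ and (1) suffices, so assume $b>0$.

Let $w_1,\dots,w_n$ be independent random pairs, and put $S_k=Y_{w_1}+\dots+Y_{w_k}$. Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, independent of these pairs. For a finite nonempty $F\subset B$ and $0\le k\le n$, define

$$V_k=E_\xi\max_{f\in F}\{S_k(f)+\langle\xi_{k+1}+\dots+\xi_n,f\rangle\},$$

where $E_\xi$ averages over the $\xi_i$ only. Then $V_n=\max_FS_n$. Since the $\xi_i$ are independent and centered,

$$V_0\le\frac{3R}4\big(E\|\xi_1+\dots+\xi_n\|^2\big)^{1/2}\le12M_2\sqrt n.$$

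Fix $w_1,\dots,w_{k-1}$. Apply Proposition 2 with $A=S_{k-1}+\langle\xi_{k+1}+\dots+\xi_n,\cdot\rangle$, and average over $\xi_{k+1},\dots,\xi_n$. This gives $E_{w_k}V_k\le V_{k-1}$. Moreover, changing $w_k$ changes $V_k$ by at most $b$, because $\ell(f_\gamma,w)-\ell(f,w)\in[-M_2,M_0]$. Applying (4) conditionally for $k=n,\dots,1$, we obtain

$$E\exp\{\theta\max_FS_n\}\le\exp\{12\theta M_2\sqrt n+n\theta^2b^2/8\}.\tag{5}$$

By (2), $S_n$ is continuous on $B$. Letting $F$ increase to a countable dense subset of $B$, monotone convergence gives (5) with $\sup_B$ in place of $\max_F$.

Now take the pairs from the sample. Draw a uniform permutation of $1,\dots,m$ independently of $\mathbf z$, and split its first $2n$ entries into consecutive pairs. If the $k$th pair consists of the indices $i<j$, set $w_k=(z_i,z_j)$. Given the permutation, the $w_k$ are independent with law $\rho\otimes\rho$, so (5) applies. Given $\mathbf z$, each index pair is uniform, so $nU(f)=E[S_n(f)\mid\mathbf z]$. Jensen's inequality therefore yields

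$$E\exp\{\theta n\sup_BU\}\le E\exp\{\theta\sup_BS_n\}.$$

For $\varepsilon>0$, Markov's inequality with $\theta=4\varepsilon/b^2$ now gives

$$\operatorname{Prob}\Big\{\sup_BU>\frac{12M_2}{\sqrt n}+\varepsilon\Big\}\le\exp\{-2n\varepsilon^2/b^2\}.$$

Take $\varepsilon=b\sqrt{\ln(1/\delta)/(2n)}$. Since $n\ge m/4$ and $f_{\mathbf z}\in B$, the theorem follows from (1). ∎

## Appendix D
## Proof of Theorem 2

*Proof:* Since $K(x,x)\le l$, we have $\|f\|_\infty\le\sqrt l\,\|f\|$. Together with $\gamma\|f_\gamma\|^2\le D(\gamma)$, this gives $M_0\le M_1$. Write $\tau=\ln(1/\delta)$ and

$$\Delta=\mathcal E(f_{\mathbf z})-\mathcal E(f^*)-D(\gamma)-M_1\sqrt{2\tau/m},\qquad a_1=2M_2\sqrt{C_dl/m},\qquad a_2=4lLR.$$

By Theorem 1 and the inequality $24/41+\sqrt2<2$, with probability at least $1-\delta$,

$$\Delta\le\frac{M_2(24+\sqrt{2\tau})}{\sqrt m}\le\frac{2M_2\max\{\sqrt\tau,41\}}{\sqrt m}\le\max\{T_1,a_1\}.$$

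On the other hand, $f_{\mathbf z},f_\gamma\in B_R$. Admissibility, even with the larger constant $\sqrt l\,L$, gives

$$\Delta\le\mathcal E(f_{\mathbf z})-\mathcal E(f_\gamma)\le2\sqrt l\,L\|f_{\mathbf z}-f_\gamma\|_\infty\le a_2.$$

Thus either $\Delta\le T_1$ or $\Delta\le\min\{a_1,a_2\}\le a_1^{2/(2+s)}a_2^{s/(2+s)}=T_2$. ∎

## Appendix E
## Proof of Theorem 3

*Proof:* The quantity $D(\gamma)$ is the minimum over $\mathcal H$ of $\mathcal E(f)-\mathcal E(f^*)+\gamma\|f\|^2$, and $\mathcal E(f)\ge\mathcal E(f^*)$. Hence $D$ is nondecreasing and $D(4u)\le4D(u)$. Since $\gamma=\frac m{m-1}\lambda\le4\frac{m-1}m\lambda$, we get $D(\gamma)\le4c_\beta m^{-\beta\epsilon}$. Since $\lambda\le\min\{1,\gamma\}$, we also have

$$M_0\le M_2\le(M+2\sqrt l\,R)^2\le9lM^2m^{\epsilon}.$$

Substituting both estimates into Theorem 1 completes the proof. ∎
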